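\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\newtheorem{defi}[teo]{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sol}{\mathcal S}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}

\title{Sharp complexity of best approximation by warped resolvent iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the zero of a maximally monotone operator $F$ nearest to a given point can be computed under an error bound $d(w,\zer F)\le\omega(d(0,Fw))$. Methods may be randomized and may evaluate exact warped resolvents with adaptively chosen nonlinear kernels. For every concave modulus $\omega$, we find the minimax error after $N$ evaluations up to a factor $1+o(1)$. Under metric subregularity with constant $\kappa$ and initial distance $D$, it is $(1+o(1))D\sqrt{\kappa/N}$, although an unspecified zero can be found at a linear rate. For $\omega(t)=\kappa t^q$ with $q\le1$, the squared minimax error is asymptotic to $4^{-q}(1+q)^{1+q}\kappa D^{1+q}N^{-q}$. For $q>1$ the law changes: the optimal order is $N^{1-2q}$, and it is attained by a momentum method even though $F$ need not be a subdifferential. The sharp lower bound rests on a theorem for extending monotone operators under linear constraints on their graphs. The optimal orders persist under relative errors.
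\end{abstract}

\maketitle

\section{Introduction}
Many models in optimization, game theory, and imaging reduce to finding a zero of a maximally monotone operator \cite{BC,Com}. When the zero is not unique, one often wants the one closest to a reference point, such as the solution of minimum norm. We study this task under an error bound. Throughout, a \emph{modulus} is an increasing bijection of $[0,+\infty[$.

\begin{pro}\label{pro:main}
Let $\HH$ be an infinite-dimensional real Hilbert space, let $x_0\in\HH$, let $D>0$, and let $\omega$ be a modulus. Let $F\colon\HH\to2^\HH$ be maximally monotone, set $\Sol=\zer F$, and suppose that $d(x_0,\Sol)\le D$ and
\begin{equation}\label{eq:EB}
(\forall (w,u)\in\gra F)\quad d(w,\Sol)\le\omega(\|u\|).
\end{equation}
The problem is to find $x^*=P_\Sol x_0$.
\end{pro}

For $\omega(t)=\kappa t$, condition \eqref{eq:EB} is global metric subregularity, and $\omega(t)=\kappa t^q$ gives its H\"older version.

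A large family of splitting algorithms accesses $F$ through warped resolvents $(M+F)^{-1}\circ M$, introduced in \cite{BuiC,Gis}. Marcavillaca and Rold\'an \cite{MR} allow relative errors in these resolvents and give two schemes that converge in norm. The first converges linearly under metric subregularity, to an unspecified zero \cite[Theorem~3.13]{MR}. The second is of Haugazeau type \cite{Hau,SS} and converges to $x^*$, with no stated rate \cite[Theorem~3.17]{MR}. This raises the question whether one method, perhaps with well-chosen kernels, can have both properties and, if not, what the selection of $x^*$ costs.

The closest earlier results concern specific algorithms. For convex inequalities satisfying a linear metric inequality, Pang \cite{Pang} proved the rate $O(N^{-1/2})$ for Haugazeau's method, together with lower bounds in a model that generalizes that method. Under a H\"older error bound with exponent $q$, the rate $O(\alpha_N^{q/(4-2q)})$ is obtained in \cite{BGBS} for Halpern iterations \cite{Hal} with weights $\alpha_N$, driven by projection-based operators that need not be nonexpansive. Regularization and penalty methods for bilevel problems and hierarchical variational inequalities are analyzed, for instance, in \cite{CSJW,CMS}. Without an error bound, the upper-level value is out of reach of zero-respecting first-order methods \cite{ZCXZ}. Exact minimax results are known for a different goal, namely making the residual small \cite{Kim,Lie,PR}.

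In this paper we compute the minimax error $E_N$ of Problem~\ref{pro:main} over all methods that evaluate $N$ warped resolvents with Lipschitz, $1$-strongly monotone kernels. For every concave modulus we prove that
\begin{equation}\label{eq:law}
E_N^2\sim D\,r_N,\qquad\text{where}\quad \frac D4\int_{r_N}^D\frac{dr}{\Psi(r)}=N
\quad\text{and}\quad \Psi(r)=\max_{t\ge0}\,t\big(r-\omega(t)\big).
\end{equation}
Here $\sim$ means that the ratio tends to $1$. In particular, $E_N\sim D\sqrt{\kappa/N}$ under metric subregularity, so no method has a linear worst-case rate. The optimal method is deterministic and uses only the ordinary resolvent. Thus neither nonlinear kernels nor randomization can improve even the leading constant. Concavity cannot be dropped. For $\omega(t)=\kappa t^q$ with $q>1$, formula \eqref{eq:law} would predict that $E_N^2$ has order $N^{-q}$, and we show that its order is $N^{1-2q}$. To our knowledge, neither law was known, even for ordinary resolvents.

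Section~\ref{sec:pre} sets up the oracle model and proves the extension lemma. Section~\ref{sec:concave} establishes \eqref{eq:law}, and Section~\ref{sec:convex} treats $q>1$. Section~\ref{sec:particular} covers H\"older moduli, nonexpansive mappings, and inexact evaluations. Section~\ref{sec:conclu} concludes.

\section{Preliminaries}\label{sec:pre}
We use the notation and the standard facts of \cite{BC}. In particular, $J_F=(\id+F)^{-1}$. We identify $\R^k$ with the span of the first $k$ canonical vectors $e_1,\dots,e_k$ of $\R^n$, and we write $w_{\le k}$, $w_{\ge k}$, and $w_{>k}$ for the corresponding coordinate projections of $w\in\R^n$.

\begin{defi}\label{def:model}
A \emph{query} is a pair $(M,x)$, where $x\in\HH$ and $M\colon\HH\to\HH$ is $1$-strongly monotone and Lipschitz continuous, with any constant. Its \emph{answer} is the unique $(w,u)\in\gra F$ such that $u=Mx-Mw$. A \emph{method} knows $(x_0,\omega,D)$. It chooses $N$ successive queries and then an output $\widehat x$, as measurable functions of a random seed and of the previous answers. We set
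\[
E_N=\inf_{\textnormal{methods}}\ \sup_F\ \mathbb E\,\|\widehat x-P_{\zer F}x_0\|,
\]
where $F$ ranges over the operators of Problem~\ref{pro:main}.
\end{defi}

\begin{rem}\label{rem:model}
\begin{enumerate}
\item The kernel $M=\id/\gamma$ gives $J_{\gamma F}$ for $\gamma\le1$. Some normalization is necessary, because $J_{\gamma F}x_0\to x^*$ as $\gamma\to+\infty$. Allowing $\alpha$-strongly monotone kernels amounts to replacing $\omega$ by $\omega(\alpha\,\cdot)$.
\item Exact answers satisfy the relative-error criterion of \cite{MR}. Hence lower bounds on $E_N$ also apply to methods that use this criterion.
\item\label{rem:scale} Replacing $F$ by $D^{-1}F(x_0+D\,\cdot)$ and $\omega$ by $D^{-1}\omega(D\,\cdot)$ divides $E_N$ by $D$. In all algorithms, lemmas, propositions, and proofs we therefore take $x_0=0$ and $D=1$.
\end{enumerate}
\end{rem}

With this normalization, $\|x^*\|\le1$ and $\scal{x^*}{P_\Sol w-x^*}\ge0$ for every $w$. Consequently, every $(w,u)\in\gra F$ satisfies
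\begin{equation}\label{eq:basic}
\scal{u}{w-x^*}\ge0\quad\text{and}\quad\scal{x^*}{x^*-w}\le d(w,\Sol)\le\omega(\|u\|).
\end{equation}
For $s>0$, let $z_s$ be the unique zero of $F+s\id$. Applying \eqref{eq:basic} to $(z_s,-sz_s)$ gives
\begin{equation}\label{eq:tikh}
\|z_s\|\le1\quad\text{and}\quad\|z_s-x^*\|^2\le\omega(s).
\end{equation}

\begin{lem}[Lieder \cite{Lie}]\label{lem:lieder}
Let $R\colon\HH\to\HH$ be nonexpansive with a fixed point $z$, let $v_0\in\HH$, and set $v_k=\frac1{k+1}v_0+\frac k{k+1}Rv_{k-1}$ for $k\ge1$. Then $\|v_k-Rv_k\|\le2\|v_0-z\|/(k+1)$ for every $k\ge0$.
\end{lem}

The next lemma is our tool for building hard operators. It is in the tradition of the extension theorems of Minty and of Debrunner and Flor \cite{DF}; see \cite{Cio} for other constrained extensions. Here the constraints couple a point with its image.

\begin{lem}[Constrained extension]\label{lem:ext}
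Let $\mathcal L\subset\R^k\times\R^k\times\R$, and suppose that $\scal{a}{a'}\ge0$ for every $(a,a',\gamma)$ in the convex cone generated by $\mathcal L$. Set
\[
\mathcal C=\big\{(w,u)\ \big|\ (\forall(a,a',\gamma)\in\mathcal L)\ \scal aw\le\scal{a'}u+\gamma\big\}.
\]
Then, for every nonempty monotone set $\Gamma\subset\mathcal C$, there is a maximally monotone operator $B$ on $\R^k$ such that $\Gamma\subset\gra B\subset\mathcal C$.
\end{lem}

\begin{proof}
By Zorn's lemma, we may suppose that $\Gamma$ is maximal among the monotone subsets of $\mathcal C$. By Minty's theorem, it suffices to find, for each $x\in\R^k$, a point $w$ such that $(w,x-w)$ lies in $\mathcal C$ and is monotonically related to $\Gamma$. Each point of $\Gamma$ confines $w$ to a closed ball. By compactness, it is enough to treat finitely many points $(w_i,u_i)\in\Gamma$, at least one, and finitely many $(a_j,a_j',\gamma_j)\in\mathcal L$. Set
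\[
f_i(w)=-\scal{w-w_i}{x-w-u_i},\qquad \ell_j(w)=\scal{a_j}w-\scal{a_j'}{x-w}-\gamma_j.
\]
The maximum of these convex functions is coercive. By the optimality condition at a minimizer, its minimum equals the minimum of some convex combination $\sum_i\lambda_if_i+\sum_j\mu_j\ell_j$. We must show that this combination takes a nonpositive value.

Let $(\widehat\lambda_i)$ be a probability vector of which $(\lambda_i)$ is a nonnegative multiple. Set $(\bar w,\bar u)=\sum_i\widehat\lambda_i(w_i,u_i)\in\mathcal C$, $(a,a',\gamma)=\sum_j\mu_j(a_j,a_j',\gamma_j)$, and $r=x-\bar w-\bar u$. Choose $h$ with $\|h\|\le\|r\|$ and $\scal{a+a'}h=-\|a+a'\|\,\|r\|$. Put $w=\bar w+(r+h)/2$, so that $x-w=\bar u+(r-h)/2$. Then
\begin{align*}
-\sum_i\widehat\lambda_if_i(w)&=\tfrac14\big(\|r\|^2-\|h\|^2\big)+\tfrac12\sum_{i,i'}\widehat\lambda_i\widehat\lambda_{i'}\scal{w_i-w_{i'}}{u_i-u_{i'}}\ge0,\\
\sum_j\mu_j\ell_j(w)&\le\tfrac12\big(\scal{a-a'}r-\|a+a'\|\,\|r\|\big)\le0.
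\end{align*}
The last inequality holds because $\scal a{a'}\ge0$ gives $\|a-a'\|\le\|a+a'\|$.
\end{proof}

\section{Best approximation under a concave modulus}\label{sec:concave}
The following theorem is the main result of the paper.

\begin{teo}\label{teo:main}
In the context of Problem~\ref{pro:main}, suppose that $\omega$ is concave, and define $r_N$ by \eqref{eq:law}. Then the following hold.
\begin{enumerate}
\item\label{teo:main1} $E_N^2/(Dr_N)\to1$ as $N\to+\infty$.
\item\label{teo:main2} For every $N\ge1$,
\[
\min\Big\{\frac{D^2}4,\ \frac D{32}\,\omega\Big(\frac DN\Big)\Big\}\le E_N^2\le D\,\omega\Big(\frac{2D}N\Big).
\]
\end{enumerate}
Both upper bounds are achieved by deterministic methods that evaluate only $J_F$. The method for \eqref{teo:main2} uses neither $\omega$ nor $D$.
\end{teo}

The function $\Psi$ is continuous, positive, and increasing on $]0,+\infty[$. For $D=1$ we have $\Theta(r_N)=N$, where
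\[
\Theta(y)=\int_y^1\frac{dz}{4\Psi(z)}.
\]
If $\omega$ is concave and $\lambda\ge1$, then $\omega(\lambda t)\le\lambda\omega(t)$, and so $\Psi(\lambda z)\ge\lambda^2\Psi(z)$. A change of variables yields
\begin{equation}\label{eq:scaling}
(\forall y\in\,]0,1])(\forall\lambda\ge1)\quad\Theta(y/\lambda)\ge\lambda\Theta(y).
\end{equation}
Thus $\Theta(y)\to+\infty$ as $y\downarrow0$, the number $r_N$ is well defined, and $r_N\to0$.

\subsection{Anchored resolvent iterations}
For $s\in\,]0,1]$ and $x\in\HH$, set
\[
\rho_s=\frac{1-s}{1+s},\qquad u_s(x)=(\id-J_F)\big((1-s)x\big),\qquad R_sx=\frac{(2J_F-\id)\big((1-s)x\big)}{1+s}.
\]
Up to scaling, $R_s$ is the Peaceman--Rachford operator \cite{LM} for $F+s\id$. It is $\rho_s$-Lipschitz, and its fixed point is $z_s$.

\begin{lem}\label{lem:step}
For every modulus $\omega$, every $s\in\,]0,1]$, and every $x\in\HH$,
\begin{gather}
\|u_s(x)\|\le s\|x\|+\|x-R_sx\|,\label{eq:res}\\
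\|R_sx-x^*\|^2\le\rho_s^2\|x-x^*\|^2+(1-\rho_s^2)\,\omega(\|u_s(x)\|).\label{eq:step}
\end{gather}
\end{lem}

\begin{proof}
Let $u=u_s(x)$ and $w=(1-s)x-u$. Then $(w,u)\in\gra F$ and $(1+s)R_sx=w-u$. Hence $(1+s)(x-R_sx)=2(u+sx)$, which gives \eqref{eq:res}. Moreover,
\[
(1+s)(R_sx-x^*)=(w-x^*)-(u+sx^*),\qquad(1-s)(x-x^*)=(w-x^*)+(u+sx^*).
\]
The squared norm of the first vector minus that of the second equals $-4\scal{w-x^*}{u+sx^*}$. By \eqref{eq:basic}, this is at most $4s\,\omega(\|u\|)$. Division by $(1+s)^2$ gives \eqref{eq:step}.
\end{proof}

Our first method is a rescaled Halpern iteration with no parameters.

\begin{prop}\label{prop:free}
Let $\omega$ be any modulus, and set $x_n=R_{1/(2n-1)}x_{n-1}$ for $n\ge1$. Then
\begin{equation}\label{eq:free}
\|x_N-x^*\|^2\le\frac1{N^2}\sum_{n=1}^N(2n-1)\,\omega\Big(\frac2{2n-1}\Big).
\end{equation}
The right-hand side tends to $0$, and it is at most $\omega(2/N)$ if $\omega$ is concave.
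\end{prop}

\begin{proof}
Let $(w_n,u_n)\in\gra F$ be the pair computed at step $n$, and set $p_n=(2n-1)u_n$. The definitions give $nx_n=(n-1)x_{n-1}-p_n$ and $(2n-1)w_n=2(n-1)x_{n-1}-p_n$. Therefore
\[
p_n+p_{n+1}=(2n-1)w_n-(2n+1)w_{n+1}.
\]
Following the potential arguments of \cite{Dia,PR}, set $V_n=\|p_n\|^2+2\scal{p_n}{w_n}$. The last identity yields
\[
V_{n+1}-V_n=-(4n^2-1)\scal{u_{n+1}-u_n}{w_{n+1}-w_n}\le0.
\]
Since $V_1=-\|p_1\|^2\le0$ and $\scal{p_n}{w_n}\ge\scal{p_n}{x^*}\ge-\|p_n\|$, we obtain $\|p_n\|\le2$. As $\rho_{1/(2n-1)}=(n-1)/n$, inequality \eqref{eq:step} gives
\[
n^2\|x_n-x^*\|^2\le(n-1)^2\|x_{n-1}-x^*\|^2+(2n-1)\,\omega\Big(\frac2{2n-1}\Big).
\]
Summation proves \eqref{eq:free}. Its right-hand side is a weighted mean of a null sequence, and the last claim is Jensen's inequality.
\end{proof}

The sharp constant requires more care. If $\|u_s(x)\|$ is close to $s$, then \eqref{eq:step} lowers a squared error $y$ by about $4s(y-\omega(s))$, which is $4\Psi(y)$ for the best $s$. Oscillations can make $\|u_s(x)\|$ larger than this. The next algorithm removes them by a short Halpern phase whenever $s$ changes.

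\begin{algo}\label{alg:sharp}
Suppose that $\omega$ is concave, set $(x_0,y_0)=(0,1)$, and iterate
\[
(\forall j\in\N)\quad\left\lfloor
\begin{array}{l}
\textnormal{choose } t\ge0\textnormal{ such that } t(y_j-\omega(t))=\Psi(y_j)\\[1mm]
\epsilon=\frac12y_j^{1/5},\qquad s=\min\big\{\frac12,\ (1-\epsilon)t/(1+2\sqrt{y_j})\big\}\\[1mm]
m=\lceil4\sqrt{y_j}/(\epsilon t)\rceil,\qquad l=\lceil\epsilon/t\rceil,\qquad v_0=x_j\\[1mm]
v_k=\frac1{k+1}v_0+\frac k{k+1}R_sv_{k-1}\quad(1\le k\le m)\\[1mm]
v_k=R_sv_{k-1}\quad(m<k\le m+l)\\[1mm]
x_{j+1}=v_{m+l},\qquad y_{j+1}=\omega(t)+\rho_s^{2l}\big(y_j-\omega(t)\big).
\end{array}\right.
\]
\end{algo}

\begin{prop}\label{prop:upper}
Let $N_j$ be the number of queries that Algorithm~\ref{alg:sharp} uses to produce $x_j$. Then $\|x_j-x^*\|^2\le y_j$ for every $j$. Moreover, $y_j\downarrow0$, $y_{j+1}\sim y_j$, and $N_j\le(1+o(1))\Theta(y_j)$.
\end{prop}

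\begin{proof}
Suppose that $\|x_j-x^*\|^2\le y:=y_j$, and write $\rho=\rho_s$ and $\Delta=y-\omega(t)>0$. Since $t>0$ maximizes $t(y-\omega(t))$, the left derivative of $\omega$ at $t$ is at most $\Delta/t$. By concavity,
\begin{equation}\label{eq:tangent}
(\forall h\ge0)\quad\omega\big((1+h)t\big)-y\le\Delta(h-1).
\end{equation}
Since $s\le t$, \eqref{eq:tikh} gives $\|v_0-z_s\|\le2\sqrt y$. All the points $v_k$ stay within this distance of $z_s$, so $s\|v_k\|\le(1-\epsilon)t$. Lemma~\ref{lem:lieder} gives
\begin{equation}\label{eq:hal}
\|v_k-R_sv_k\|\le\frac{4\sqrt y}{k+1}\le\frac{\epsilon tm}{k+1}\qquad(0\le k\le m).
\end{equation}
By \eqref{eq:res}, $\|u_s(v_{k-1})\|\le(1+\epsilon m/k)t$ for $1\le k\le m$. Set $f_k=(k+1)(\|v_k-x^*\|^2-y)$, so that $f_0\le0$. Convexity of $\|\cdot\|^2$, \eqref{eq:step}, and \eqref{eq:tangent} imply $f_k\le\rho^2f_{k-1}+(1-\rho^2)\Delta(\epsilon m-k)$. Hence
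\[
f_m\le(1-\rho^2)\Delta\sum_{k=1}^m\rho^{2(m-k)}(\epsilon m-k)\le0,
\]
because the weights increase with $k$ and $\epsilon\le1/2$. Thus $\|v_m-x^*\|^2\le y$.

For $k\ge m$, the residual $\|v_k-R_sv_k\|$ is nonincreasing, and by \eqref{eq:hal} it is at most $\epsilon t$. Therefore $\|u_s(v_k)\|\le t$, and $l$ applications of \eqref{eq:step} give $\|x_{j+1}-x^*\|^2\le y_{j+1}$.

We have $y_j-y_{j+1}=(1-\rho^{2l})\Delta$, $\Psi(y_j)\le t\le\omega^{-1}(1)$, and $\Delta=\Psi(y_j)/t$. If $(y_j)$ were bounded away from $0$, so would be $s$, $\Delta$, and $y_j-y_{j+1}$, which is impossible. Hence $y_j\downarrow0$.

As $j\to+\infty$, concavity and $\omega(t)<y_j$ give $t=O(y_j)$. It follows that $s\sim t$, $l\sim\epsilon/t\to+\infty$, $m=o(l)$, and $sl\to0$. Thus $1-\rho^{2l}\sim4tl\to0$. Consequently, $y_{j+1}\sim y_j$ and
\[
N_{j+1}-N_j=m+l\sim\frac{y_j-y_{j+1}}{4\Psi(y_j)}\le\Theta(y_{j+1})-\Theta(y_j).
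\]
Since $\Theta(y_j)\to+\infty$, summation completes the proof.
\end{proof}

\subsection{A lower bound for arbitrary kernels}
We adapt the resisting-oracle and zero-chain technique \cite{NY,CDHS} to nonlinear kernels. Condition \eqref{eq:chain} below describes how far such a kernel can move the answer in directions that the method has not yet seen.

\begin{defi}\label{def:chain}
Let $0\le n_0<n_1<\dots<n_N<n$ be integers. An operator $B$ on $\R^n$ is a \emph{chain} if there are $\tau>0$ and maximally monotone operators $B_k$ on $\R^{n_k}$, $1\le k\le N$, each having a zero, with the following property. For every $k$, every $w\in\R^n$, and every $u\in B_k(w_{\le n_k})$, the condition
\begin{equation}\label{eq:chain}
(\forall j>n_{k-1})\quad\big|w_j+\tfrac12u_j\big|\le\tau+\tfrac12\|u_{\ge j}\|
\end{equation}
implies $u\in Bw$.
\end{defi}

\begin{lem}\label{lem:chain}
Let $\omega$ be any modulus. Let $B$ be a maximally monotone chain that satisfies \eqref{eq:EB} and $d(0,\zer B)\le1$, and set $p=P_{\zer B}0$. Then $E_N\ge\|p_{>n_N}\|$.
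\end{lem}

\begin{proof}
Fix a method and $\eta\in\,]0,1[$. We choose orthonormal vectors $f_1,\dots,f_n$ in $\HH$ one at a time. Let $U\colon\R^n\to\HH$ be the isometry with $Ue_j=f_j$, let $U_k$ be its restriction to $\R^{n_k}$, and set $F=UBU^*$ and $F_k=U_kB_kU_k^*$. The operator $F$ is the direct sum of a copy of $B$ and the zero operator. It therefore satisfies the assumptions of Problem~\ref{pro:main}, with $x^*=Up$.

Consider the simulated run in which the $k$-th query $(M_k,x_k)$ is answered by $F_k$. This query depends only on the seed and on $f_1,\dots,f_{n_{k-1}}$. The output $\widehat x$ depends only on the seed and on $f_1,\dots,f_{n_N}$. The map $Q_k\colon v\mapsto M_k^{-1}(M_kx_k+v)$ is firmly nonexpansive, and the answer $(w,u)$ satisfies $w=Q_k(-u)$.

Let $\zeta_k$ be the Lipschitz constant of $M_k$, and fix $b_k\in\zer B_k$. Monotonicity gives $\|w-U_kb_k\|\le\zeta_k\|x_k-U_kb_k\|$. Hence
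\[
\|u\|\le L_k:=\zeta_k(1+\zeta_k)(\|x_k\|+\|b_k\|),
\]
and $L_k$ is determined by the query.

Suppose that $f_1,\dots,f_{j-1}$ have been chosen. For every seed they determine the compact set $\mathcal K_j$ consisting of the points
\[
Q_k(-v),\qquad 1\le k\le N,\quad n_{k-1}<j,\quad v\in\operatorname{span}\{f_1,\dots,f_{j-1}\},\quad\|v\|\le L_k,
\]
together with $\widehat x$ if $j>n_N$. Take an orthonormal sequence orthogonal to $f_1,\dots,f_{j-1}$. Its inner products with the points of any compact set tend to $0$ uniformly. By dominated convergence, some term $f_j$ of this sequence satisfies
\begin{equation}\label{eq:good}
\sup_{z\in\mathcal K_j}|\scal{f_j}z|\le\min\{\tau,\eta\}
\end{equation}
with probability at least $1-\eta/n$.

With probability at least $1-\eta$, \eqref{eq:good} holds for all $j$. On this event, let $(w,u)$ be the $k$-th simulated answer, let $j>n_{k-1}$, and let $v$ be the projection of $u$ onto $\operatorname{span}\{f_1,\dots,f_{j-1}\}$. Firm nonexpansiveness gives
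\[
\big\|w-Q_k(-v)+\tfrac12(u-v)\big\|\le\tfrac12\|u-v\|.
\]
Taking the inner product with $f_j$ shows that $(U^*w,U^*u)$ satisfies \eqref{eq:chain}. Hence $u\in Fw$. Since answers are unique, the simulated run coincides with the true run on $F$. Finally, \eqref{eq:good} for $j>n_N$ gives $\|\widehat x-x^*\|\ge\|p_{>n_N}\|-\eta\sqrt n$ on the same event. Let $\eta\downarrow0$.
\end{proof}

\begin{prop}\label{prop:lower}
Suppose that $\omega$ is concave, and let $y\in\,]0,1[$ satisfy
\[
\int_y^1\frac{1-z}{4\Psi(z)}\,dz>N.
\]
Then $E_N^2\ge y$.
\end{prop}

\begin{proof}
We build a chain on $\R^{N+1}$, with $n_k=k$, by adding one coordinate at a time.

\emph{Step 1: parameters.} Choose $1=y_0>\bar y>y_1>\dots>y_N=y>y_{N+1}=0$ such that
\begin{equation}\label{eq:levels}
\int_{y_k}^{\min\{y_{k-1},\bar y\}}\frac{1-z}{4\Psi(z)}\,dz=1\qquad(1\le k\le N).
\end{equation}
Let $\xi\in\R^{N+1}$ be the unit vector with coordinates $\xi_k=\sqrt{y_{k-1}-y_k}$. Set $\bar\omega=\min\{\omega,\bar y\}$ and
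\[
\Lambda=\big\{(\alpha,\beta)\in[0,+\infty[\,\times[0,1]\ \big|\ (\forall s\ge0)\ \bar\omega(s)\le\alpha s+\beta\big\}.
\]
By concavity and continuity, $\bar\omega(s)=\inf_{(\alpha,\beta)\in\Lambda}(\alpha s+\beta)$ for every $s\ge0$. For $1\le k\le N+1$ and $b\in[0,1]$, define
\[
K_{k,b}=\frac{\max\{y_k-b,0\}}{\xi_k},\qquad g_{k,b}(w)=1-b-\scal{\xi_{\le k}+K_{k,b}e_k}{w},
\]
and set
\[
\Sol_k=\big\{w\in\R^k\ \big|\ (\forall j\le k)(\forall b\in[0,1])\ g_{j,b}(w)\le0\big\}.
\]
We have
\begin{equation}\label{eq:slope}
\scal{\xi_{\le k}+K_{k,b}e_k}{\xi}=1-\min\{b,y_k\}\ge1-b,
\end{equation}
so $\xi_{\le k}\in\Sol_k$. Also $\Sol_k+\R^k_+\subset\Sol_k$. Define an increasing sequence by $\tau_{k+1}=3\tau_k/(\xi_k\xi_{k+1})$, with $\tau_1>0$ so small that $3\tau_k/\xi_k\le1-\bar y$ for all $k\le N+1$.

We claim that
\begin{equation}\label{eq:phi}
(\forall(\alpha,\beta)\in\Lambda)\quad\alpha\ge\varphi_k(K_{k,\beta}),\qquad\text{where}\quad\varphi_k(K)=\frac{K(K+\xi_k)}{1-y_k+\xi_kK}.
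\end{equation}
This is clear if $\beta\ge y_k$. Otherwise $k\le N$, and $\alpha>0$ because $\bar\omega$ attains the value $\bar y$. For $z\in\,]\beta,\bar y]$, the number $t=(z-\beta)/(2\alpha)$ satisfies $\bar\omega(t)\le(z+\beta)/2<\bar y$. Thus $\omega(t)=\bar\omega(t)$ and $4\Psi(z)\ge(z-\beta)^2/\alpha$. Now \eqref{eq:levels} gives
\[
1\le\alpha(1-\beta)\int_{y_k}^{y_{k-1}}\frac{dz}{(z-\beta)^2}=\frac{\alpha(1-\beta)\xi_k^2}{(y_k-\beta)(y_{k-1}-\beta)}=\frac\alpha{\varphi_k(K_{k,\beta})},
\]
which proves \eqref{eq:phi}. The function $\varphi_k$ is convex on $[0,+\infty[$, since
\[
\varphi_k''(K)=\frac{2(1-y_k)(1-y_{k-1})}{(1-y_k+\xi_kK)^3}\ge0.
\]

\emph{Step 2: constraints on the graph.} Write $s(u)=-\scal\xi u$, and consider the following two families of linear inequalities in $(w,u)$:
\begin{align*}
(\mathrm I_k)\qquad&g_{k,b}(w)\le(1-b)\big(\alpha s(u)+\beta\big)&&\text{for all }b\in[0,1]\text{ and }(\alpha,\beta)\in\Lambda,\\
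(\mathrm{II}_k)\qquad&g_{k,\beta}(w)\le\alpha s(u)+K_{k,\beta}u_k&&\text{for all }(\alpha,\beta)\in\Lambda.
\end{align*}
Let $\mathcal C_k\subset\R^k\times\R^k$ be defined by $(\mathrm I_1),\dots,(\mathrm I_{k-1})$ and $(\mathrm{II}_k)$. We check that Lemma~\ref{lem:ext} applies to $\mathcal C_k$. In its notation, a conic combination of these inequalities has
\[
-a=v+\lambda(\xi_{\le k}+\bar Ke_k),\qquad-a'=\mu\,\xi_{\le k}+\lambda(\bar\alpha\,\xi_{\le k}-\bar Ke_k),
\]
where $v\in\R_+^{k-1}$, $\lambda\ge0$, $\mu\ge0$, and $(\bar\alpha,\bar K)$ is a convex combination of pairs $(\alpha,K_{k,\beta})$ with $(\alpha,\beta)\in\Lambda$. The terms of $\scal a{a'}$ that involve $v$ or $\mu$ are nonnegative. By \eqref{eq:phi} and Jensen's inequality, $\bar\alpha\ge\varphi_k(\bar K)$. Hence
\[
\scal a{a'}\ge\lambda^2\big(\bar\alpha(1-y_k+\xi_k\bar K)-\bar K(\bar K+\xi_k)\big)\ge0.
\]

\emph{Step 3: induction.} We construct maximally monotone operators $A_k$ on $\R^k$, for $1\le k\le N+1$, such that
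\begin{equation}\label{eq:ind}
(\Sol_k\times\{0\})\cup\Gamma_{k-1}\subset\gra A_k\subset\mathcal C_k,
\end{equation}
where $\Gamma_0=\varnothing$ and, for $1\le k\le N$,
\[
\Gamma_k=\big\{(w+te_{k+1},u)\ \big|\ (w,u)\in\gra A_k,\ \ 0\le w_k\le3\tau_k-u_k,\ \ t\ge\tau_{k+1}\big\}.
\]
The set $\Sol_k\times\{0\}$ lies in $\mathcal C_k$ for every $k$, so Lemma~\ref{lem:ext} provides $A_1$. Suppose that $A_k$ has been constructed for some $k\le N$. The set $(\Sol_{k+1}\times\{0\})\cup\Gamma_k$ is monotone. Indeed, its second components lie in $\R^k$, and its projection onto $\R^k\times\R^k$ lies in $\gra A_k$. To obtain $A_{k+1}$ from Lemma~\ref{lem:ext}, it remains to verify $(\mathrm I_k)$ and $(\mathrm{II}_{k+1})$ on $\Gamma_k$.

Let $(w,u)\in\gra A_k$. Monotonicity against $(\xi_{\le k}+\R^k_+)\times\{0\}$ shows that all coordinates of $u$ are nonpositive. In particular, $s(u)\ge0$. Suppose that $0\le w_k\le3\tau_k-u_k$. For $b\in[0,1]$ and $(\alpha,\beta)\in\Lambda$, inequality $(\mathrm{II}_k)$ gives
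\[
g_{k,b}(w)\le\alpha s(u)+\beta-b+K_{k,\beta}u_k+(K_{k,\beta}-K_{k,b})w_k.
\]
If $K_{k,\beta}\le K_{k,b}$, the last two terms are nonpositive. Otherwise their sum is at most $3\tau_k(K_{k,\beta}-K_{k,b})\le3\tau_kb/\xi_k\le(1-\bar y)b$. Taking the infimum over $\Lambda$, we obtain
\[
g_{k,b}(w)\le\bar\omega(s(u))-\bar yb\le(1-b)\,\bar\omega(s(u)),
\]
which gives $(\mathrm I_k)$. Next, for $t\ge\tau_{k+1}$ and $(\alpha,\beta)\in\Lambda$,
\begin{align*}
g_{k+1,\beta}(w+te_{k+1})&=g_{k,\beta}(w)+K_{k,\beta}w_k-(\xi_{k+1}+K_{k+1,\beta})t\\
&\le\alpha s(u)+K_{k,\beta}(u_k+w_k)-\xi_{k+1}\tau_{k+1}\\
&\le\alpha s(u)+3\tau_k/\xi_k-\xi_{k+1}\tau_{k+1}=\alpha s(u).
\end{align*}
This is $(\mathrm{II}_{k+1})$, because $u_{k+1}=0$. The induction is complete.

\emph{Step 4: the error bound.} Let $(w,u)\in\gra A_{N+1}$. Since $K_{N+1,\beta}=0$, inequality $(\mathrm{II}_{N+1})$ says that $1-\scal\xi w\le\bar\omega(s(u))$. Together with $(\mathrm I_1),\dots,(\mathrm I_N)$ and \eqref{eq:slope}, this shows that $w+\bar\omega(s(u))\xi\in\Sol_{N+1}$. As $s(u)\le\|u\|$, we get $d(w,\Sol_{N+1})\le\omega(\|u\|)$. Hence $\zer A_{N+1}=\Sol_{N+1}$, and $A_{N+1}$ satisfies \eqref{eq:EB}. The set $\Sol_{N+1}$ contains $\xi$ and lies in the half-space $\{w\mid\scal\xi w\ge1\}$, so $P_{\Sol_{N+1}}0=\xi$.

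\emph{Step 5: the chain.} Set $h=2(\tau_1,\dots,\tau_{N+1})$, $B_k=A_k(\cdot+h_{\le k})$, and $B=B_{N+1}$. Let $u\in B_k(w_{\le k})$ satisfy \eqref{eq:chain} with $\tau=\tau_1$. Since $u_k\le0$ and $u_j=0$ for $j>k$, the point $w'=w+h$ satisfies $\tau_j\le w_j'\le3\tau_j-u_j$ for all $j\ge k$. By \eqref{eq:ind}, we get $u\in A_j(w'_{\le j})$ successively for $j=k,\dots,N+1$. Thus $u\in Bw$, and $B$ is a chain.

Finally, $\zer B=\Sol_{N+1}-h$ contains $\xi$, so $d(0,\zer B)\le1$. Moreover, $P_{\zer B}0=P_{\Sol_{N+1}}h-h\to\xi$ as $\tau_1\downarrow0$. Lemma~\ref{lem:chain} gives $E_N\ge\xi_{N+1}=\sqrt y$.
\end{proof}

\subsection{Proof of Theorem~\ref{teo:main}}
\eqref{teo:main1}: Fix $\lambda>1$. Since $\Theta$ diverges at $0$, the integral in Proposition~\ref{prop:lower} is asymptotic to $\Theta(y)$ as $y\downarrow0$. By \eqref{eq:scaling}, $\Theta(r_N/\lambda)\ge\lambda N$. Hence $E_N^2\ge r_N/\lambda$ for large $N$.

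Conversely, run Algorithm~\ref{alg:sharp} and output $x_j$, where $N_j\le N<N_{j+1}$. For large $N$, Proposition~\ref{prop:upper} and \eqref{eq:scaling} give $N\le\lambda\Theta(y_{j+1})\le\Theta(y_{j+1}/\lambda)$. Thus $y_{j+1}\le\lambda r_N$, and $E_N^2\le y_j\le\lambda^2r_N$ for large $N$. Let $\lambda\downarrow1$.

\eqref{teo:main2}: The upper bound is Proposition~\ref{prop:free}, whose iteration is invariant under the scaling in Remark~\ref{rem:model}\eqref{rem:scale}. For the lower bound, let $0<y<\min\{1/4,\omega(1/N)/32\}$. By concavity, $2y<\omega(1/(16N))$. For $z\in[y,2y]$ we then have $1-z\ge1/2$ and $\Psi(z)\le z\,\omega^{-1}(z)<y/(8N)$. The integral in Proposition~\ref{prop:lower} therefore exceeds $N$, and $E_N^2\ge y$. \qed

\section{Acceleration beyond concavity}\label{sec:convex}
When $\omega(t)=o(t)$, small elements of $Fw$ are approximate normals to $\Sol$ at $P_\Sol w$. This makes momentum useful and changes the exponent.

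\begin{teo}\label{teo:convex}
In the context of Problem~\ref{pro:main}, let $\omega(t)=\kappa t^q$ with $\kappa>0$ and $q>1$. There are positive constants $c_q$ and $C_q$, depending only on $q$, such that, for all sufficiently large $N$,
\[
c_q\,\kappa D^{1+q}N^{1-2q}\le E_N^2\le C_q\,\kappa D^{1+q}N^{1-2q}.
\]
\end{teo}

For the upper bound we apply the accelerated hybrid proximal extragradient recursion \cite{MS} to $F+\epsilon\id$, although $F$ is not assumed to be a subdifferential. The resulting errors accumulate as in the inexact-oracle analysis of \cite{DGN}, and \eqref{eq:EB} controls them.

\begin{algo}\label{alg:acc}
Let $m\ge1$ be an integer, let $\epsilon\in\,]0,2/(m+1)]$, and let $v_0=w_0\in\HH$. Set $a_k=k/2$ and $A_k=k(k+1)/4$, and iterate
\begin{equation}\label{eq:acc}
(\forall k\in\{1,\dots,m\})\quad\left\lfloor
\begin{array}{l}
x_k=(A_{k-1}w_{k-1}+a_kv_{k-1})/A_k\\
\textnormal{find }(w_k,u_k)\in\gra F\textnormal{ such that }G_k=u_k+\epsilon w_k\textnormal{ satisfies}\\
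\qquad\scal{G_k}{x_k-w_k}\ge\|G_k\|^2\\
v_k=v_{k-1}-a_kG_k.
\end{array}\right.
\end{equation}
\end{algo}

Each step needs one query, since the answer to $((1+\epsilon)\id,\,x_k/(1+\epsilon))$ gives $G_k=x_k-w_k$.

\begin{lem}\label{lem:acc}
In the setting of Theorem~\ref{teo:convex}, fix $\bar r\in\,]0,1]$ with $2^q\kappa\bar r^{\,q-1}\le1/16$. In Algorithm~\ref{alg:acc}, set $\delta=\|v_0-x^*\|$ and $b=\kappa(2\epsilon)^{q+1}$. If $8\delta^2+8bm^3+4\epsilon\le\bar r^2$, then
\[
\epsilon A_m\|w_m-x^*\|^2\le\delta^2+bm^3.
\]
\end{lem}

\begin{proof}
Set $h_k=\frac12(\|w_k\|^2-\|x^*\|^2)$, $d_k=d(w_k,\Sol)$, and $\varrho_k=\|u_k+\epsilon x^*\|$, so that $\|u_k\|\le\varrho_k+\epsilon$. We have $a_k^2\le A_k$ and
\[
a_k(v_{k-1}-x^*)=A_k(x_k-w_k)+A_{k-1}(w_k-w_{k-1})+a_k(w_k-x^*).
\]
Hence \eqref{eq:acc} gives
\[
\tfrac12\|v_k-x^*\|^2-\tfrac12\|v_{k-1}-x^*\|^2\le-\tfrac12A_k\|G_k\|^2-A_{k-1}\scal{G_k}{w_k-w_{k-1}}-a_k\scal{G_k}{w_k-x^*}.
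\]
Monotonicity against the zeros $P_\Sol w_{k-1}$ and $x^*$ yields
\[
\scal{G_k}{w_k-w_{k-1}}\ge\epsilon(h_k-h_{k-1})-(\varrho_k+\epsilon)d_{k-1},\qquad
\scal{G_k}{w_k-x^*}\ge\epsilon h_k+\tfrac\epsilon2\|w_k-x^*\|^2.
\]
Since $\epsilon A_k\le a_k$, we also have $\frac14A_k\varrho_k^2\le\frac12A_k\|G_k\|^2+\frac12\epsilon a_k\|w_k-x^*\|^2$. We combine these estimates with $\varrho_kd_{k-1}\le\frac18\varrho_k^2+2d_{k-1}^2$ and sum, obtaining
\begin{equation}\label{eq:sum}
\epsilon A_kh_k+\frac18\sum_{j=1}^kA_j\varrho_j^2\le\frac{\delta^2}2+\sum_{j=1}^{k-1}A_j(2d_j^2+\epsilon d_j).
\end{equation}
The hypothesis implies $\epsilon\le\bar r$. If $\varrho_j\le\bar r$, then $\mu=\max\{\varrho_j,\epsilon\}$ satisfies $d_j\le\kappa(2\mu)^q\le\mu/16$. Therefore
\begin{equation}\label{eq:absorb}
2d_j^2+\epsilon d_j\le2\mu d_j\le\kappa(2\mu)^{q+1}\le\tfrac18\varrho_j^2+b.
\end{equation}
If $\varrho_j\le\bar r$ for $1\le j<k$, then \eqref{eq:sum} and \eqref{eq:absorb} give
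\begin{equation}\label{eq:boot}
\epsilon A_kh_k+\tfrac18A_k\varrho_k^2\le\tfrac12\delta^2+b\sum_{j<k}A_j.
\end{equation}
Since $h_k\ge-\frac12$, $A_k\ge\frac12$, and $\sum_{j\le m}A_j\le m^3/2$, we get $\varrho_k^2\le8\delta^2+8bm^3+4\epsilon\le\bar r^2$. By induction, \eqref{eq:absorb} and \eqref{eq:boot} hold up to the index $m$. Finally, $h_m\ge\frac12\|w_m-x^*\|^2-d_m$ by \eqref{eq:basic}, and $\epsilon d_m\le\frac18\varrho_m^2+b$ by \eqref{eq:absorb}. Substitution in \eqref{eq:boot} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:convex}]
\emph{Upper bound.} At stage $j$, run Algorithm~\ref{alg:acc} with $m=2^j$ and $\epsilon=4^q/A_m$, starting from the previous output, and return $w_m$. Then $bm^3\le C\kappa2^{j(1-2q)}$, where $C=(8\cdot4^q)^{q+1}$. Choose $j_0$ such that, for $j\ge j_0$, we have $\epsilon\le2/(m+1)$, $\epsilon\le\bar r^2/12$, and $bm^3\le\bar r^2/24$.

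By Proposition~\ref{prop:free}, a number $N_0$ of queries depending only on $(\kappa,q)$ produces a starting point for stage $j_0$ with squared error at most $\bar r^2/24$. By Lemma~\ref{lem:acc} and induction, the error $\delta_j$ after stage $j$ satisfies $\delta_j^2\le\bar r^2/24$ and
\[
\delta_j^2\le4^{-q}\big(\delta_{j-1}^2+C\kappa2^{j(1-2q)}\big).
\]
Thus $X_j=2^{j(2q-1)}\delta_j^2$ satisfies $X_j\le\frac12X_{j-1}+\frac14C\kappa$. It follows that $X_j\le C\kappa$ for large $j$, uniformly in $F$. Stage $j$ ends after at most $N_0+2^{j+1}$ queries, which proves the upper bound.

\emph{Lower bound.} We add a monotone operator to the subdifferential of a maximum function of Nemirovsky--Yudin type \cite{NY}. Let $n=4N$, and label the coordinates of $\R^{n+1}$ by $0,\dots,n$. Set
\[
\Delta=n^{-2},\qquad s=\Delta/4,\qquad\theta=\tfrac12\sqrt{\kappa s^{q-1}},\qquad c_j=\theta e_j-e_0,\qquad p=-\Delta\sum_{j=1}^n(n+1-j)c_j.
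\]
For large $N$ we have $\theta\le1$, and hence $\|p\|^2\le(5/8)^2+1/4<1$. Define $g_j(w)=\scal{c_j}{w-p}$ for $1\le j\le n$, and $Z=\{w\mid\max_jg_j(w)\le0\}$. Then $p=P_Z0$ and
\begin{equation}\label{eq:stagger}
g_j(w)-g_i(w)=\theta(w_j-w_i)-\theta^2\Delta(j-i).
\end{equation}
Define continuous functions of $w$ by
\[
m_0=0,\qquad m_j=\max\Big\{m_{j-1},\ \frac{g_j}{2\theta^2}-m_{j-1}\Big\},\qquad\mu_j=m_j-m_{j-1}.
\]
They satisfy
\begin{equation}\label{eq:lcp}
g_j=2\theta^2(m_j+m_{j-1})-\pi_j,\qquad\text{with}\quad\pi_j\ge0,\quad\mu_j\ge0,\quad\pi_j\mu_j=0.
\end{equation}
For $l\le n$, set $T_l=\sum_{j\le l}\mu_jc_j$, $\phi_l=s\max\{0,g_1,\dots,g_l\}$, and $B^{(l)}=T_l+\partial\phi_l$. With primes denoting values at $w'$, \eqref{eq:lcp} and telescoping give
\[
\scal{T_lw-T_lw'}{w-w'}=\sum_{j\le l}(\mu_j-\mu_j')(g_j-g_j')\ge2\theta^2(m_l-m_l')^2.
\]
Thus $T_l$ is monotone and continuous, and $B^{(l)}$ is maximally monotone. It involves only the coordinates $0,\dots,l$, and $Z\subset\zer B^{(l)}$.

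Set $B=B^{(n)}$. If $w\notin Z$ and $u\in Bw$, then $\|u\|\ge-u_0=m_n+s$. Moving $w$ along $e_0$ shows that
\[
d(w,Z)\le\max_jg_j(w)\le4\theta^2m_n\le\kappa s^{q-1}\|u\|\le\kappa\|u\|^q.
\]
Hence $\zer B=Z$, and \eqref{eq:EB} holds.

We check that $B$ is a chain with $\tau=\theta\Delta/8$, $n_k=2k+1$, and $B_k=B^{(2k)}$ viewed on the coordinates $0,\dots,2k$. Let $l=2k$, and let $u\in B^{(l)}w$ satisfy \eqref{eq:chain}. Then
\[
|w_{l-1}|\le\tau+\theta(\mu_{l-1}+\mu_l+s),\qquad|w_l|\le\tau+\theta(\mu_l+s),\qquad|w_j|\le\tau\quad(j>l).
\]
By \eqref{eq:stagger}, $g_l-g_{l-1}<2\theta^2(\mu_{l-1}+\mu_l)$. By \eqref{eq:lcp}, this means that $\pi_l>\pi_{l-1}\ge0$, so $\mu_l=0$. Using \eqref{eq:stagger} again, we get $g_j<g_l\le4\theta^2m_l$ for all $j>l$. Therefore $\mu_j=0$ for $j>l$, and $\phi_n=\phi_l$ near $w$. Thus $u\in Bw$. Lemma~\ref{lem:chain} now yields
\[
E_N^2\ge\theta^2\Delta^2\sum_{i=1}^{n/2}i^2\ge\frac{\theta^2}{24n}=\frac{\kappa\,(4N)^{1-2q}}{24\cdot4^q}.\qedhere
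\]
\end{proof}

\section{Particular cases and inexact evaluations}\label{sec:particular}

\subsection{Metric subregularity and H\"older moduli}
\begin{cor}\label{cor:holder}
In the context of Problem~\ref{pro:main}, let $\omega(t)=\kappa t^q$ with $\kappa>0$ and $0<q\le1$. Then
\[
\lim_{N\to+\infty}N^qE_N^2=\frac{(1+q)^{1+q}}{4^q}\,\kappa D^{1+q}.
\]
In particular, $E_N\sim D\sqrt{\kappa/N}$ for $q=1$.
\end{cor}

\begin{proof}
Here $\Psi(r)=\frac{qr}{1+q}\big(\frac r{\kappa(1+q)}\big)^{1/q}$. Hence $N\sim\frac{(1+q)D}4\big(\frac{\kappa(1+q)}{r_N}\big)^{1/q}$, and Theorem~\ref{teo:main} applies.
\end{proof}

It follows that the linear rate of \cite[Theorem~3.13]{MR} has no uniform counterpart for the Haugazeau-type scheme \cite[Algorithm~3.15]{MR} with uniformly strongly monotone Lipschitz kernels. The same is true of every variant that keeps more cuts, restarts, or adds inertia.

\subsection{Nonexpansive mappings}
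\begin{cor}
Let $c>0$ and $0<q<1$. Consider the nonexpansive mappings $T\colon\HH\to\HH$ such that $d(x_0,\operatorname{Fix}T)\le D$ and
\[
(\forall x\in\HH)\quad d(x,\operatorname{Fix}T)\le\|x-Tx\|+c\|x-Tx\|^q.
\]
The square of the minimax error for computing $P_{\operatorname{Fix}T}x_0$ from $N$ evaluations of $T$ is asymptotic to $2^{-q}(1+q)^{1+q}cD^{1+q}N^{-q}$.
\end{cor}

\begin{proof}
The relation $T=2J_F-\id$ is a bijection between nonexpansive mappings and maximally monotone operators, and $\operatorname{Fix}T=\zer F$. For $(w,u)\in\gra F$ and $x=w+u$, we have $x-Tx=2u$. The class therefore contains the one given by $\omega_1(t)=c(2t)^q$, and is contained in the one given by $\omega_2(t)=3t+c(2t)^q$. Both moduli are concave, and $\omega_2/\omega_1\to1$ at $0$. Since $\Psi(r)$ depends only on the part of the modulus below $r$, the two sequences $(r_N)$ are asymptotically equal. The claim follows from Theorem~\ref{teo:main} and Corollary~\ref{cor:holder}, because Algorithm~\ref{alg:sharp} evaluates only $T$.
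\end{proof}

\subsection{Relative errors}
Let $M$ be $1$-strongly monotone and $\zeta$-Lipschitz, and let $\sigma\in[0,1[$. Suppose that, for each $x\in\HH$ and $\epsilon>0$, we can only compute $w$ and $G\in Fw+\epsilon w$ such that
\begin{equation}\label{eq:inexact}
\|G+Mw-Mx\|\le\sigma\|w-x\|.
\end{equation}
This is the criterion of \cite[Definition~3.1]{MR}, in the ambient metric, for the operator $F+\epsilon\id$.

\begin{prop}
With $N$ evaluations of the form \eqref{eq:inexact}, one can guarantee a squared error $O(\omega(1/N))$ if $\omega$ is concave, and $O(N^{1-2q})$ if $\omega(t)=\kappa t^q$ with $q>1$. The constants depend only on $(\omega,\sigma,\zeta)$.
\end{prop}

\begin{proof}
From \eqref{eq:inexact} we get $\scal G{x-w}\ge(1-\sigma)\|x-w\|^2\ge\gamma\|G\|^2$, where $\gamma=(1-\sigma)/(\zeta+\sigma)^2$. After replacing $F$ by $\gamma F$ and $\omega$ by $\omega(\cdot/\gamma)$, we may suppose that $\scal G{x-w}\ge\|G\|^2$.

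We use regularized extragradient stages, in the spirit of \cite{AMS}. At stage $j\ge1$, set $\epsilon=2^{1-j}$, and let $v_0$ be the previous output, initially $0$. For $k=1,\dots,2^j$, compute $(w_k,G_k)$ at $v_{k-1}$ and set $v_k=v_{k-1}-G_k$. Return the mean $\bar w$ of the points $w_k$. Strong monotonicity of $F+\epsilon\id$ gives
\[
\|v_k-z_\epsilon\|^2\le\|v_{k-1}-z_\epsilon\|^2-2\epsilon\|w_k-z_\epsilon\|^2,
\]
and hence $\|\bar w-z_\epsilon\|\le\frac12\|v_0-z_\epsilon\|$. By \eqref{eq:tikh}, the error after stage $j$ satisfies $\delta_j\le\frac12\delta_{j-1}+\frac32\sqrt{\omega(2^{1-j})}$.

If $\omega$ is concave, then $\omega(2^it)\le2^i\omega(t)$ for $i\ge0$. Thus $\delta_j\le2^{-j}+6\sqrt{\omega(2^{1-j})}$ after fewer than $2^{j+1}$ evaluations, which proves the first claim. For any modulus, $\delta_j\to0$ uniformly in $F$. These stages can therefore replace Proposition~\ref{prop:free} as the starting phase in the proof of Theorem~\ref{teo:convex}. The rest of that proof accesses $F$ only through the inequality in \eqref{eq:acc}.
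\end{proof}

\section{Conclusion}\label{sec:conclu}
Under every concave error bound, we have found the cost of selecting the nearest solution of a monotone inclusion, including its leading constant. Ordinary resolvents already attain it, and warping cannot lower it. For H\"older exponents above $1$, momentum gives a faster order, which is also optimal. These are worst-case, dimension-free statements under a global error bound: the hard operator depends on $N$ and on the method. We have not determined the leading constant for $q>1$, or whether the constant in Theorem~\ref{teo:main} can be attained without knowing $\omega$ and $D$.

\begin{thebibliography}{99}
\bibitem{AMS} M. M. Alves, R. D. C. Monteiro, and B. F. Svaiter, Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds, \emph{SIAM J. Optim.} 26 (2016).
\bibitem{BGBS} P. Barros, V. Guigues, R. Behling, and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under H\"older error bounds, arXiv:2601.14451 (2026).
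\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BuiC} M. N. B\`ui and P. L. Combettes, Warped proximal iterations for monotone inclusions, \emph{J. Math. Anal. Appl.} 491 (2020).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).
\bibitem{CSJW} P. Chen, X. Shi, R. Jiang, and J. Wang, Penalty-based methods for simple bilevel optimization under H\"olderian error bounds, arXiv:2402.02155 (2024).
\bibitem{Cio} K. J. Ciosmak, Continuity of extensions of Lipschitz maps and of monotone maps, \emph{J. Lond. Math. Soc.} 110 (2024).
\bibitem{Com} P. L. Combettes, The geometry of monotone operator splitting methods, \emph{Acta Numer.} 33 (2024).
\bibitem{CMS} D. Cortild, M. Marschner, and M. Staudigl, Regularization methods for solving hierarchical variational inequalities with complexity guarantees, arXiv:2512.20772 (2025).
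\bibitem{DF} H. Debrunner and P. Flor, Ein Erweiterungssatz f\"ur monotone Mengen, \emph{Arch. Math.} 15 (1964).
\bibitem{DGN} O. Devolder, F. Glineur, and Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, \emph{Math. Program.} 146 (2014).
\bibitem{Dia} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, \emph{Proc. COLT}, 2020.
\bibitem{Gis} P. Giselsson, Nonlinear forward-backward splitting with projection correction, \emph{SIAM J. Optim.} 31 (2021).
\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math. Soc.} 73 (1967).
\bibitem{Hau} Y. Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.
\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, \emph{Math. Program.} 190 (2021).
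\bibitem{Lie} F. Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021).
\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979).
\bibitem{MR} R. T. Marcavillaca and F. Rold\'an, Inexact warped resolvent iterations, arXiv:2606.15426 (2026).
\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, \emph{SIAM J. Optim.} 23 (2013).
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Pang} C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247 (2015).
\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{Proc. ICML}, 2022.
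\bibitem{SS} M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, \emph{Math. Program.} 87 (2000).
\bibitem{ZCXZ} H. Zhang, L. Chen, J. Xu, and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530 (2024).
\end{thebibliography}

\end{document}
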